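# Globally Near-Optimal Discrete Tree Flows via Leaf-Additive Entropy Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured permutation (TSP) is a discrete normalizing flow built on a decision tree. Elkady, Lim and Inouye showed how to find the maximum likelihood permutations for a given tree, but gave no guarantee for the tree itself. We optimize both together. For $n$ samples with $d$ features and $k$ categories, and any integer $m\ge1$, our algorithm runs in time $(2nd)^{O(khm)}$. It returns a TSP of depth at most $h$ whose KL divergence from the data is within a factor $1+(2h+6)/\log_2(m+1)$ of the best such TSP. No assumption on the data is needed, and the guarantee extends to the population distribution. For fixed $k$, a factor $O(h)$ therefore costs an exponent $O(h)$, compared with $2^h$ for exhaustive search. We also prove that the tradeoff has the right form. Under a planted clique hypothesis, the optimal exponent for factor $\alpha$ on binary data is $(h\,2^{h/\alpha})^{\Theta(1)}$ for every $\alpha\ge1$.

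## 1 Introduction

Discrete flows model categorical data by a probability mass function $Q(\sigma(x))$, where $\sigma$ permutes the configurations and $Q$ is a simple base distribution (Tran et al., 2019). They allow exact likelihood evaluation and fast sampling. Training is harder, because it is a search over permutations. Three lines of work bear on this search when $\sigma$ is built from a tree.

**Optimizing permutations on a given tree.** Elkady et al. (2022) introduced TSPs with an independent base. Their main result (Theorems 2 and 3) is that a two-pass sorting algorithm minimizes the negative log-likelihood (NLL) among TSPs equivalent to a given tree. The tree is grown greedily or at random, and they list its possible suboptimality as a limitation. Painsky et al. (2016) study the same objective over unrestricted permutations.

**Optimizing trees by dynamic programming.** Optimal trees of depth $h$ can be found with exponent $O(h)$ when the objective adds over leaves (Nijssen and Fromont, 2007; see van der Linden et al., 2023, for extensions). The TSP objective does not add over leaves. All leaves share one base distribution, so the best subtree on one side depends on the subtree on the other.

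**Learning related distributions.** A TSP model is a mixture of at most $2^h$ product distributions. The mixture learner of Feldman et al. (2008) thus applies to well-specified data, but it has exponent $2^{O(h)}$ and does not return a flow. Faster algorithms are known when the components are uniform on subcubes (Chen and Moitra, 2019; Blanc et al., 2023). The latter work also needs monotonicity or conditional samples.

To our knowledge, the only earlier way to compete with all trees on arbitrary data is to enumerate them. This raises the question: **how close to the globally optimal TSP can one get without enumeration?** Our contributions, compared in Table 1, are as follows.

- We give an upper bound on the NLL that adds over leaves. Its error is controlled by the Hellinger distance between a guessed base and the correct one.
- We use it to optimize the tree, the permutations and the base jointly, with multiplicative and additive guarantees (Theorem 1).
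- We give reductions showing that the tradeoff is optimal up to a fixed power of the exponent, under a planted clique hypothesis (Theorem 2).

*Table 1. Guarantees for fixed $k$. The running time is $(nd)^{\text{exponent}}$.*

| Method | Competes with | Guarantee | Exponent |
|---|---|---|---|
| Elkady et al. | one tree | exact | $O(1)$ |
| Elkady et al. on every tree | all depth-$h$ trees | exact | $\Theta(2^h)$ |
| Theorem 1 | all depth-$h$ trees | factor $2h+7$ in KL | $O(h)$ |
| Theorem 1 | all depth-$h$ trees | $\varepsilon$ nats per feature | $O(h^2/\varepsilon)$ |
| Theorem 1 | all depth-$h$ trees | factor $\alpha\ge2$ in KL | $O(h\,2^{6h/\alpha})$ |
| Conditional lower bound | all depth-$h$ trees | factor $\alpha$ | $\Omega(h+2^{h/(176\alpha)})$ |

## 2 Model: Tree-Structured Permutations

**Notation.** Let $P$ be the empirical distribution of $n$ rows in $[k]^d$, let $X\sim P$, and let $Z=\sigma(X)$. Entropies are in nats. Minimizing over independent bases $Q$ gives

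$$L(\sigma)=\min_Q \mathbb E[-\ln Q(Z)]=\sum_{j=1}^d H(Z_j),\qquad \mathrm{KL}(\sigma)=\min_Q \mathrm{KL}(P\,\|\,Q\circ\sigma)=L(\sigma)-H(X).$$

Since $H(X)\ge0$, a factor $\alpha$ for $\mathrm{KL}$ implies a factor $\alpha$ for $L$. We write $q_j$ for the law of $Z_j$ and set $\mathrm{Hel}^2(q,r)=\sum_a(\sqrt{q(a)}-\sqrt{r(a)})^2$. A *box* is a product set $A=\prod_jA_j\subseteq[k]^d$.

### 2.1 TSPs as Paired Trees

Each node $u$ of a TSP permutes the categories of every feature separately. It then routes the result according to whether one feature lies in a chosen subset. As in Elkady et al., we impose the invertibility constraint: the permutation at $u$ preserves the set $D(u)$ of configurations arriving there. The following description is more convenient.

**Lemma 1.** *The TSPs of depth at most $h$ are exactly the maps given by a binary tree of depth at most $h$, with two boxes $A(u),D(u)$ at each node, such that:*

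1. *both boxes at the root are $[k]^d$;*
2. *an internal node tests one feature $j$, and its children arise by cutting each of $A_j(u)$ and $D_j(u)$ into two nonempty parts, with matching sizes;*
3. *each leaf $\ell$ has bijections $\rho_{\ell,j}:A_j(\ell)\to D_j(\ell)$, by which $\sigma$ acts on $A(\ell)$.*

The input box $A(u)$ is the set of inputs that reach $u$. Two TSPs are tree equivalent in the sense of Elkady et al. when they have the same tree and the same input boxes.

### 2.2 The Cost of Sharing a Base

Let $\Lambda$ be the leaf reached by $X$, and define

$$L_0(\sigma)=H(\Lambda)+\sum_jH(X_j\mid\Lambda),\qquad \Delta(\sigma)=L(\sigma)-L_0(\sigma).$$

Here $L_0$ is the NLL obtained when each leaf has its own weight and its own product distribution. It depends only on the input boxes, and $H(X)\le L_0\le L$. Hence

$$0\le\Delta(\sigma)\le \mathrm{KL}(\sigma).\tag{1}$$

Our error is proportional to $\Delta$, so dependence between features inside a leaf does not contribute to it.

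## 3 Algorithm: Learning the Tree and the Permutations Together

The algorithm builds a list of guesses for the base. For each guess it minimizes an upper bound on $L$ exactly, over all TSPs. Proofs are in Appendix B.

### 3.1 A Leaf-Additive Upper Bound

Cross-entropy against a guessed base adds over leaves, but it is unbounded when the guess misses a rare category. We let each leaf correct the guess with its own mass. For $r,y\ge0$ put

$$g(r,y)=\int_0^y\ln\frac1{\max(r,t)}\,dt=\begin{cases}y\ln(1/r),&y\le r,\\ y\ln(1/y)+y-r,&y>r,\end{cases}$$

with $g(r,0)=0$. For a tuple $\mathbf r=(r_1,\dots,r_d)$ of distributions on $[k]$, let

$$S_{\mathbf r}(\sigma)=\sum_{\ell}\sum_{j,a}g\big(r_j(a),\,P(\Lambda=\ell,\ Z_j=a)\big).$$

**Lemma 2.** *For every $\mathbf r$ and every TSP $\sigma$ with $s$ leaves,*

$$L(\sigma)\le S_{\mathbf r}(\sigma)\le L(\sigma)+(2+\ln s)\sum_j\mathrm{Hel}^2(q_j,r_j).$$

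The logarithmic factor is of the kind that appears in classical comparisons of KL divergence with Hellinger distance (Birgé and Massart, 1998). Chaudhuri and McGregor (2008) used such a comparison for clustering.

### 3.2 Candidate Bases

A *path* is a sequence of at most $h$ conditions $x_j\in C$ that some row satisfies. For every $m$-tuple of paths, we put into the list $\mathcal R_m$ all $\mathbf r$ of the following form.

- If none of the paths tests $j$, then $r_j$ is the average over the paths of the conditional law of $X_j$, each law first sorted in nonincreasing order.
- Otherwise $r_j$ is any distribution whose entries are multiples of $1/n$.

At most $hm$ features are of the second kind, so $|\mathcal R_m|\le(d2^k+1)^{hm}(n+1)^{khm}$.

Call a TSP *sorted* if the law of $Z_j$ given $\Lambda=\ell$ is nonincreasing whenever $\ell$ has positive mass and $j$ is not tested above $\ell$. This is a weak form of the rank consistency of Elkady et al.

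**Lemma 3.** *For every sorted TSP $\sigma$ of depth at most $h$, some $\mathbf r\in\mathcal R_m$ satisfies*

$$\sum_j\mathrm{Hel}^2(q_j,r_j)\le\min\Big\{\frac{2\Delta(\sigma)}{\ln(m+1)},\ \frac{(k-1)d}{m}\Big\}.$$

The proof samples $m$ leaves of $\sigma$. Guessing a centroid from a small sample is due to Inaba et al. (1994). Its extension to KL divergence by Ackermann et al. (2010) requires probabilities bounded away from zero, which Lemmas 2 and 3 avoid.

### 3.3 The Search and Its Guarantee

**Algorithm 1: BestSubtree$(A,D,h,\mathbf r)$**

1. Form the best leaf. For each $j$, solve the assignment problem of choosing a bijection $\rho_j:A_j\to D_j$ that minimizes $\sum_{a\in A_j}g\big(r_j(\rho_j(a)),P(X\in A,X_j=a)\big)$.
2. If $h>0$, try every paired split allowed by Lemma 1. Recurse on both children with depth $h-1$ and add their costs.
3. Return the cheapest option.

**Algorithm 2: LearnGlobalTSP$(h,m)$**

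1. For each $\mathbf r\in\mathcal R_m$, run BestSubtree$([k]^d,[k]^d,h,\mathbf r)$.
2. Among the resulting TSPs, return the one with the smallest $L$.

We count real arithmetic, including logarithms, at unit cost. With finite precision the bounds gain an additive error exponentially small in the number of bits.

**Theorem 1 (Near-optimality over all trees).** *For every dataset and all integers $h,m\ge1$, Algorithm 2 runs in time $(2nd)^{O(khm)}$ and returns a TSP $\hat\sigma$ of depth at most $h$. For every TSP $\sigma$ of depth at most $h$ with $s$ leaves,*

$$L(\hat\sigma)\le L(\sigma)+(2+\ln s)\min\Big\{\frac{2\Delta(\sigma)}{\ln(m+1)},\ \frac{(k-1)d}{m}\Big\}.\tag{2}$$

*In particular,*

$$\mathrm{KL}(\hat\sigma)\le\alpha_m\min_\sigma \mathrm{KL}(\sigma),\qquad \alpha_m=1+\frac{2h+6}{\log_2(m+1)}.$$

With $m=1$, the algorithm is already exact whenever some optimal TSP has $\Delta=0$. With $m=\lceil(h+2)k/\varepsilon\rceil$, it is within $\varepsilon$ nats per feature of the global optimum. Applying the two-pass algorithm to $\hat\sigma$ cannot increase $L$, so the guarantee of Elkady et al. can be kept as well.

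**Corollary 1 (Population guarantee).** *Let the rows be drawn independently from any distribution $P^*$ on $[k]^d$. With $n=\mathrm{poly}(2^h,k,d,1/\varepsilon,\ln(1/\delta))$ rows, Algorithm 2 and a smoothed empirical base $\hat Q$ satisfy, with probability at least $1-\delta$,*

$$\mathrm{KL}(P^*\|\hat Q\circ\hat\sigma)\le\alpha_m\min_{\sigma,Q}\mathrm{KL}(P^*\|Q\circ\sigma)+\varepsilon.$$

*The minimum is over TSPs of depth at most $h$ and independent bases.*

## 4 Optimality of the Tradeoff

The *planted clique problem* with parameter $\delta\in(0,1/2)$ is to distinguish $G(\nu,1/2)$ from the same random graph with a clique added on $\lceil\nu^\delta\rceil$ random vertices. The next theorem consists of two unconditional reductions, proved in Appendix C.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $h\ge8$, $\alpha\ge1$ and $E\ge1$. Suppose an algorithm returns a TSP $\hat\sigma$ of depth at most $h$ for binary data in time $O((nd)^E)$. Let $\mathrm{OPT}$ be the minimum of $L$ over such TSPs.*

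*(a) If always $L(\hat\sigma)\le\alpha\,\mathrm{OPT}+1$, then planted clique can be solved, with error $o(1)$, in randomized time $O(\nu^{\gamma\log_2\nu})$, where*

$$\gamma=\frac{CE}{\delta^2\,(h+2^{h/(176\alpha)})}.$$

*(b) If always $L(\hat\sigma)=\mathrm{OPT}$, then cliques of size $2^{\lfloor h/2\rfloor-4}$ can be detected in arbitrary $\nu$-vertex graphs in time $O(\nu^{CE})$.*

Informally, the data force each path of the tree to read features that name a small clique. The entropy is low only if different paths reuse the same features. A large clique permits this reuse, and a locally sparse graph does not.

The Strongish Planted Clique Hypothesis (Manurangsi et al., 2021) says that planted clique needs time $\nu^{\Omega(\log\nu)}$. We use it in the following form, which is formally slightly stronger than their exclusion of time $\nu^{o(\log\nu)}$: *for some $\delta\in(0,1/2)$ and $\gamma>0$, no randomized algorithm succeeds with probability $2/3$ on both distributions in time $O(\nu^{\gamma\log_2\nu})$.*

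**Corollary 2.** *For $h\ge8$ and $\alpha\ge1$, let $E(h,\alpha)$ be the infimum of the exponents $E\ge1$ that suffice for factor $\alpha$ on binary data, for either $\mathrm{KL}$ or $L$. Under the hypothesis there are constants $c,C'>0$ such that*

$$c\,\big(h+2^{h/(176\alpha)}\big)\le E(h,\alpha)\le C'h\,2^{6h/\alpha}.$$

*Proof.* The lower bound follows from Theorem 2(a). For $\alpha\ge2$, take $m=\lceil2^{6h/\alpha}\rceil-1$, which gives $\alpha_m\le1+\alpha/2\le\alpha$. For $\alpha<2$, run the two-pass algorithm on each of the at most $(d+1)^{2^h}$ trees. ∎

In particular, with an exponent polynomial in $h$, the best achievable factor is $\Theta(h/\log h)$ under the hypothesis.

## 5 Discussion and Conclusion

We extended the optimality guarantee for TSPs from one given tree to all trees of a given depth, and related the approximation factor to the running time.

Several limitations remain. The lower bound in Corollary 2 is conditional, and its constant $1/176$ is far from the constant $6$ in the upper bound. It also applies only to algorithms that respect the depth limit. Our algorithm is a theoretical one, and we have not implemented it. Finally, we optimize a single TSP. The guarantee applies to each layer of a flow trained layer by layer, but joint optimization of several layers remains open.

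## A Overview

- **Appendix B** proves Lemmas 1–3, Theorem 1 and Corollary 1.
- **Appendix C** proves Theorem 2. It reuses the letters $q,r,g,\ell$ for integer parameters.

## B Proofs for the Algorithm

### B.1 Proof of Lemma 1

Given a TSP, let $\rho_u$ be the composition of the node permutations from the root to $u$ inclusive. It acts feature by feature. By induction and the invertibility constraint, $D(u)$ is a box, and $\rho_u$ maps the set $A(u)$ of inputs reaching $u$ onto $D(u)$. So $A(u)$ is a box, and a split of $D_j(u)$ pulls back to a split of $A_j(u)$ with matching sizes. Splits with an empty side can be contracted.

Conversely, take a paired tree. At each internal node $u$, choose a featurewise bijection $\rho_u:A(u)\to D(u)$ that maps $A(u')$ onto $D(u')$ for both children $u'$. Give the root the permutation $\rho_{\rm root}$. Give each other node $u$ the permutation $\rho_u\circ\rho_{\mathrm{parent}(u)}^{-1}$ of $D(u)$, extended by fixing the remaining categories. These permutations satisfy the invertibility constraint, and their composition along the path to $\ell$ is $\rho_\ell$ on $A(\ell)$. ∎

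### B.2 Proof of Lemma 2

Fix $j$ and $a$. Write $r=r_j(a)$, $y_\ell=P(\Lambda=\ell,Z_j=a)$ and $q=\sum_\ell y_\ell=q_j(a)$. We show that

$$0\le\sum_\ell g(r,y_\ell)+q\ln q-q+r\le(2+\ln s)(\sqrt q-\sqrt r)^2.\tag{3}$$

Summing over $j$ and $a$ proves the lemma, because $q_j$ and $r_j$ both have total mass one.

The function $g(r,\cdot)$ is concave and vanishes at zero, so

$$g(r,q)\le\sum_\ell g(r,y_\ell)\le s\,g(r,q/s).$$

The quantity $g(r,q)+q\ln q-q+r$ is zero if $q\ge r$, and equals $q\ln(q/r)-q+r\ge0$ otherwise. This gives the lower bound in (3).

For the upper bound, put

$$F(t)=s\,g(r,t/s)+t\ln t-t+r,\qquad G(t)=(\sqrt t-\sqrt r)^2.$$

If $r=0$, then $F(q)=q\ln s$ and we are done. Otherwise $F(r)=G(r)=0$, and

$$F'(t)=\ln\min(t/r,s),\qquad G'(t)=1-\sqrt{r/t}.$$

For $t<r$ we have $-F'(t)=\ln(r/t)\le2(\sqrt{r/t}-1)=-2G'(t)$. For $t>r$, let $x=F'(t)/2\in[0,\tfrac12\ln s]$. Then $G'(t)\ge1-e^{-x}\ge x/(1+x)$, so $F'(t)\le(2+\ln s)G'(t)$. Integrating between $r$ and $q$ gives $F(q)\le(2+\ln s)G(q)$ in both cases. ∎

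### B.3 A Sampling Inequality

**Lemma 4.** *Let $Y\ge0$ have mean one, and let $\bar Y$ be the average of $m$ independent copies. Then*

$$\mathbb E\big(\sqrt{\bar Y}-1\big)^2\le\frac{2\,\mathbb E[Y\ln Y]}{\ln(m+1)}.$$

*Proof.* Let $T=\min(Y,m+1)$, let $\bar T$ be the corresponding average, and let $b=\mathbb E(Y-T)\in[0,1]$. Then

$$\mathbb E\big(\sqrt{\bar Y}-1\big)^2\le2-2\,\mathbb E\sqrt{\bar T}=b+\mathbb E\big(\sqrt{\bar T}-1\big)^2\le b+\mathbb E(\bar T-1)^2\le2b+\frac{\mathbb E(T-1)^2}{m}.$$

The last expression is $\mathbb E\,\psi(Y-1)$, where $\psi(x)=x^2/m$ for $x\le m$ and $\psi(x)=2x-m$ for $x\ge m$.

Let $\phi(x)=(1+x)\ln(1+x)-x$, so that $\mathbb E\,\phi(Y-1)=\mathbb E[Y\ln Y]$. It suffices to show $\phi\ge\frac12\ln(m+1)\,\psi$.

- On $[-1,0]$, use $\phi(x)\ge x^2/2$ and $\ln(m+1)\le m$.
- On $[0,m]$, the inequality $\ln(1+x)\ge2x/(2+x)$ gives $\phi(x)\ge\frac x2\ln(1+x)$. Concavity gives $\ln(1+x)\ge\frac xm\ln(m+1)$.
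- For $x\ge m$, we have $\phi'(x)\ge\ln(m+1)$, which is the derivative of the right side. ∎

### B.4 Proof of Lemma 3

Let $U_j$ be the first node on the path of $X$ that tests $j$, or the leaf $\Lambda$ if there is none. It is a function of $\Lambda$. We first show that

$$\sum_jI(Z_j;U_j)\le\Delta(\sigma).\tag{4}$$

For a node $u$, put $e_j(u)=P(A(u))\,H(Z_j\mid X\in A(u))$. If $u$ is internal, let $b(u)$ be $P(A(u))$ times the conditional entropy of the branch taken at $u$. The chain rule gives $\sum_ub(u)=H(\Lambda)$.

If $u$ has children $u',u''$, then $e_j(u)\ge e_j(u')+e_j(u'')$. If $u$ tests $j$, the branch is a function of $Z_j$, so $e_j(u)=b(u)+e_j(u')+e_j(u'')$. The nodes that can serve as $U_j$ form a cut of the tree, and every test of $j$ lies on or below this cut. Summing from the cut downwards gives

$$H(Z_j\mid U_j)\ge\sum_{u\text{ tests }j}b(u)+H(Z_j\mid\Lambda).$$

Since $H(Z_j\mid\Lambda)=H(X_j\mid\Lambda)$, summing over $j$ gives $\sum_jH(Z_j\mid U_j)\ge L_0(\sigma)$. This is (4).

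Now draw $m$ independent copies of $\Lambda$. Let $\tilde r_j$ be the average of the corresponding $m$ conditional laws $P(Z_j=\cdot\mid U_j)$. For each $a$ with $q_j(a)>0$, apply Lemma 4 to $Y=P(Z_j=a\mid U_j)/q_j(a)$. Multiplying by $q_j(a)$ and summing over $a$ gives

$$\mathbb E\,\mathrm{Hel}^2(q_j,\tilde r_j)\le\frac{2I(Z_j;U_j)}{\ln(m+1)}.\tag{5}$$

Also $\mathrm{Var}\,\tilde r_j(a)\le q_j(a)(1-q_j(a))/m$, so

$$\mathbb E\,\mathrm{Hel}^2(q_j,\tilde r_j)\le\sum_{a:\,q_j(a)>0}\frac{\mathrm{Var}\,\tilde r_j(a)}{q_j(a)}\le\frac{k-1}m.\tag{6}$$

Set $r_j=q_j$ if some sampled path tests $j$, and $r_j=\tilde r_j$ otherwise. In the first case the entries are multiples of $1/n$. In the second case each sampled $U_j$ is the leaf itself, and since $\sigma$ is sorted, the law of $Z_j$ there is the sorted law of $X_j$. Hence $\mathbf r\in\mathcal R_m$ for every outcome.

Finally, $\mathrm{Hel}^2(q_j,r_j)\le\mathrm{Hel}^2(q_j,\tilde r_j)$. By (4)–(6) the claimed bound holds in expectation, and hence for some outcome. ∎

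### B.5 Proof of Theorem 1

By Lemma 1 and induction on the depth, Algorithm 1 minimizes $S_{\mathbf r}$ over all TSPs of depth at most $h$. It makes $O((2d4^k)^h)$ calls, each solving $d$ assignment problems in polynomial time. Multiplying by $|\mathcal R_m|$ gives the running time.

Given $\sigma$, relabel the output categories so that each $q_j$ is nonincreasing. Then, at each leaf and for each feature not tested above it, replace $\rho_{\ell,j}$ by a bijection that sorts the conditional law. By the rearrangement inequality, the cross-entropy against the fixed base $\prod_jq_j$ does not increase. We obtain a sorted TSP $\sigma'$ with the same input boxes and $L(\sigma')\le L(\sigma)$. Consequently $\Delta(\sigma')\le\Delta(\sigma)$.

Take $\mathbf r$ from Lemma 3 for $\sigma'$, and let $\sigma_{\mathbf r}$ be the output of Algorithm 1. The lower bound in Lemma 2 gives

$$L(\hat\sigma)\le L(\sigma_{\mathbf r})\le S_{\mathbf r}(\sigma_{\mathbf r})\le S_{\mathbf r}(\sigma').$$

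The upper bound in Lemma 2 now gives (2). The factor $\alpha_m$ follows from (1), $s\le2^h$ and $4/\ln2<6$. ∎

### B.6 Proof of Corollary 1

For a TSP of depth at most $h$, each of the events $\{Z_j=a\}$, $\{\Lambda=\ell\}$ and $\{\Lambda=\ell,X_j=a\}$ is decided by a tree of depth at most $h+1$. There are at most $(d2^k+2)^{2^{h+2}}$ such trees.

Fix $\tau\le1/4$. By Hoeffding's inequality and a union bound, $n=O\big((2^h(k+\ln d)+\ln(1/\delta))/\tau^2\big)$ rows estimate all these probabilities within $\tau$, with probability at least $1-\delta$.

Both $L$ and $L_0$ are signed sums of $O(2^hkd)$ terms $p\ln p$ in these probabilities. Each term moves by at most $\tau\ln(1/\tau)\le\sqrt\tau$. Marking population quantities with a star, (2) therefore gives, for every $\sigma$,

$$L^*(\hat\sigma)\le L^*(\sigma)+(\alpha_m-1)\Delta^*(\sigma)+O(h2^hkd\sqrt\tau).$$

Let $\hat q_j$ and $q_j^*$ be the empirical and population laws of $\hat\sigma(X)_j$. Set $\hat Q_j(a)=(\hat q_j(a)+\tau)/(1+k\tau)$. Then $q^*_j\le(1+k\tau)\hat Q_j$, so using $\hat Q$ in place of $\prod_jq_j^*$ costs at most $dk\tau$. Subtract $H(P^*)$, apply (1) to $P^*$, and take $\tau$ polynomially small. ∎

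## C Proofs for the Lower Bounds

Let $\eta$ be the binary entropy function. We use that $\eta$ is strictly subadditive on positive arguments and that $|\eta(x)-\eta(y)|\le\eta(|x-y|)\le2\sqrt{|x-y|}$.

### C.1 From Graphs to Datasets

Let $q\ge2$ and $b\ge0$ be integers, and put $B=2^b$. A *$(q,B)$-graph* has its vertex set $V$ partitioned into nonempty classes $V_{i,c}$, for $i\in[q]$ and $c\in\{0,1\}^b$. Put $V_i=\bigcup_cV_{i,c}$. A *complete selection* picks $v_{i,c}\in V_{i,c}$ from every class so that $v_{i,c}$ and $v_{i',c'}$ are adjacent whenever $i\ne i'$. Define

$$L_*=qb\ln2+qB\,\eta\big(1/(2B)\big).$$

**Lemma 5.** *Fix $q$, $b$, $h\ge qb+2q+4$, $\zeta\in(0,1]$ and $\Gamma>0$. From a $(q,B)$-graph one can construct in polynomial time a binary dataset with $nd=O(|V|^8)$ and the following properties.*

*(i) If there is a complete selection, some TSP of depth at most $h$ has $L\le L_*+\zeta$.*

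*(ii) Suppose a TSP $\sigma$ of depth at most $h$ has $L(\sigma)<\Gamma$. Let $c=(c_1,\dots,c_q)\in(\{0,1\}^b)^q$ and $\xi\in\{0,1\}^q$ be uniform and independent. Then there are pairwise adjacent vertices $W_i=W_i(c,\xi)\in V_{i,c_i}$ such that, with $\mu_v=\Pr(v\in\{W_1,\dots,W_q\})$,*

$$L(\sigma)\ge qb\ln2+\sum_{v\in V}\eta(\mu_v/2)-\zeta.$$

*Proof.* **Features.** There is a *selector* $(v,\tau)$ for each $v\in V$ and $\tau\in\{0,1\}$. All other features come in *blocks* of $R$ identical columns:

- $qb$ address blocks;
- flag blocks $F_1,\dots,F_g$, where $g=h-qb-2q\ge4$;
- flag blocks $Y_{i,\tau,e}$, for $i\in[q]$ and $\tau,e\in\{0,1\}$;
- one more flag block $Y_*$.

**Rows.** In the *main row* $x(c,\xi)$, the address blocks spell $c$, every selector $(v,\tau)$ with $v\in V_i$ equals $\xi_i$, and all flags are zero. For each main row we include one copy of each of the following modifications, called *guards*.

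- **G1.** For each $l\le g$, turn on $F_l$.
- **G2.** For each $(i,\tau,e)$, turn on $Y_{i,\tau,e}$ and flip the selectors in $V_{i,c_i}\times\{\tau\}$.
- **G3.** For all $i<i'$, all $\tau,\tau'$, and all nonadjacent $v\in V_{i,c_i}$ and $v'\in V_{i',c_{i'}}$, turn on $Y_*$ and flip the selectors in $(V_{i,c_i}\setminus\{v\})\times\{\tau\}$ and $(V_{i',c_{i'}}\setminus\{v'\})\times\{\tau'\}$.

There are $O(|V|^2)$ guards. Repeat all main rows equally often, so that the fraction $\lambda$ of guards satisfies $2\sqrt\lambda\,(2^h+2|V|)\le\zeta$. This needs $n=O(|V|^4)$. Set $R=\lceil\Gamma n\rceil$, so that $d=O(|V|^4)$. The choice of $\lambda$ gives:

(∗) For any $2^h+2|V|$ or fewer features, the sum of the latent entropies changes by at most $\zeta$ when $P$ is replaced by the uniform law on main rows.

**Proof of (i).** Fix one column in each block, to be used whenever that block is read. The tree first reads the address. It then reads the pair $(v_{i,c_i},0),(v_{i,c_i},1)$ for each $i$. If every pair agrees, it reads $F_1,\dots,F_g$. Otherwise it reads the four flags $Y_{i,\tau,e}$ for the first pair $i$ that disagrees. The depth is $h$.

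All pairs agree on main rows and G1 rows. On a G2 row, exactly the pair with its own index disagrees. On a G3 row some pair disagrees, because the selected vertices are adjacent and so are not the pair $v,v'$. Each guard has exactly one flag on. It follows that every block is constant on the rows in each leaf. Also, each leaf contains at most one distinct main row.

We choose the latent values using Lemma 1. At a test of $(v,1)$, give the value $0$ to the branch that agrees with $(v,0)$. At all other tests, keep the data value. At each nonempty leaf, choose one of its rows, main if possible, and send the untested features of that row to $0$.

A block column that is tested nowhere has latent value $0$ on all rows. At most $2^h+2|V|$ features remain. On main rows, the $qb$ tested address columns are fair bits, each $(v_{i,c},0)$ has latent value $1$ with probability $1/(2B)$, and all other latent features vanish. Now (∗) gives $L\le L_*+\zeta$.

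**Proof of (ii).** Two rows that differ on a block reach different leaves. Otherwise all $R$ latent columns of that block are nonconstant, and $L(\sigma)\ge R\,\eta(1/n)\ge R/n\ge\Gamma$.

Fix a main row $x(c,\xi)$. Compare it with its G1 and G2 guards, and with the main rows that differ from it in one address bit. Its path must test a feature in each of the following sets:

- each address block;
- each block $F_l$;
- each set $(V_{i,c_i}\times\{\tau\})\cup Y_{i,\tau,0}\cup Y_{i,\tau,1}$.

These are $h$ disjoint sets. So the path tests exactly one feature in each, and nothing else. In a set of the third kind, that feature must separate the row from the guards for both $e=0$ and $e=1$, so it is a selector. Selectors tested for distinct $i,i'$ have adjacent vertices, since otherwise the corresponding G3 guard would follow the same path. Let $W_i$ be the vertex of the first selector tested for $i$.

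On main rows, each address column and each selector is a copy of one of the independent fair bits in $(c,\xi)$. For such a feature $f$, let $p_f$ be the probability that $f$ is the first copy of its bit to be tested. At a node where this happens the bit is still fair, and the two branches receive opposite values of $Z_f$. So $Z_f$ takes each value with probability at least $p_f/2$, and its entropy on main rows is at least $\eta(p_f/2)$.

Fewer than $2^h$ features have $p_f>0$, so (∗) gives $L(\sigma)\ge\sum_f\eta(p_f/2)-\zeta$. The $p_f$ sum to one on each address block, and $p_{(v,0)}+p_{(v,1)}=\mu_v$. Subadditivity of $\eta$ finishes the proof. ∎

### C.2 From Planted Cliques to Locally Sparse Graphs

Call a graph *$(K,t)$-sparse* if every nonempty subgraph on at most $K$ vertices has a vertex of degree less than $t$. The next lemma and its proof adapt Lemmas 4 and 5 of Manurangsi et al. (2021) to our parameters.

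**Lemma 6.** *Fix $q,B,K,t,\delta$, and let $\ell=\lceil128\log_2\nu/(\delta^2t)\rceil$. For large $\nu$, a randomized reduction running in time $\nu^{O(\ell)}$ maps a $\nu$-vertex graph $G$ to a $(q,B)$-graph with $|V|\le\nu^\ell$. With probability $1-o(1)$, the output has a complete selection if $G$ has a clique of size $\lceil\nu^\delta\rceil$, and is $(K,t)$-sparse if $G\sim G(\nu,1/2)$.*

*Proof.* Fill each class with $\lceil\nu^{(1-\delta/2)\ell}\rceil$ independent uniform $\ell$-tuples of vertices of $G$. Join two tuples when their entries together form a clique. In the planted case, a given class has no tuple inside the clique with probability at most $\exp(-\nu^{\delta\ell/2})$. This proves the first claim.

For $j\le K$, the probability that some $j$ tuples have at most $\delta j\ell/4$ distinct entries is at most

$$|V|^j\,\nu^{\delta j\ell/4}(j\ell/\nu)^{j\ell}\le\big[2qB\,(K\ell\,\nu^{-\delta/4})^\ell\big]^j=o(1).$$

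Fix tuples for which this happens for no $j\le K$. They are independent of $G\sim G(\nu,1/2)$.

Consider a prospective subgraph on $j\le K$ tuples with minimum degree at least $t$. It has at least $\delta j\ell/4$ distinct entries. For it to appear, each entry must be adjacent in $G$ to at least $\delta t\ell/4-1\ge\delta t\ell/8$ specified others. This prescribes at least $\delta^2jt\ell^2/64\ge2j\ell\log_2\nu$ edges, which has probability at most $\nu^{-2j\ell}$. There are at most $2^{K^2}\nu^{j\ell}$ prospective subgraphs for each $j$, and a union bound finishes the proof. ∎

### C.3 Proof of Theorem 2(a)

Compose Lemmas 6 and 5 with $\zeta=1$ and $\Gamma=\alpha(L_*+1)+3$. If there is a complete selection, the assumed algorithm returns $L\le\Gamma-2$. We give two choices of parameters for which $(K,t)$-sparsity forces $L\ge\Gamma$ for every TSP of depth at most $h$. For either choice, evaluating $L(\hat\sigma)$ to within $1/2$ solves planted clique in time $\nu^{O(E\log\nu/(\delta^2t))}$.

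**First choice.** Take $b=0$, $q=K=\lfloor h/2\rfloor-2$ and $t=q-1\ge h/9$. A $(K,t)$-sparse graph has no $q$-clique, so Lemma 5(ii) rules out $L<\Gamma$.

**Second choice.** Put $r=\lceil43\alpha\rceil$ and $q=2r\le88\alpha$. If $h<6q+4$, then $2^{h/(176\alpha)}<9$, and the first choice already proves the theorem. Otherwise let $b\ge4$ be the largest even integer with $qb+2q+4\le h$, and set

$$t=\sqrt B\ge\max\{4,\ 2^{h/(176\alpha)-3}\},\qquad\theta=t^{-r/2},\qquad K=\lceil q/\theta\rceil.$$

Since $B\ge16$ and $\eta(x)\le x\ln(e/x)$,

$$L_*+1\le q\ln B+\tfrac q2\ln(2eB)+1\le2q\ln B=8r\ln t.$$

Suppose the graph is $(K,t)$-sparse and some TSP has $L<\Gamma$. Take $W_i$ and $\mu_v$ from Lemma 5(ii), and let $U=\{v:\mu_v\ge\theta\}$. Since $\sum_v\mu_v=q$, we have $|U|\le q/\theta\le K$.

Repeatedly deleting a vertex of degree less than $t$ shows that $U$ contains at most $|U|t^{r-1}$ cliques of size $r$. A given one lies in $\{W_1,\dots,W_q\}$ with probability at most $B^{-r}$, because that event fixes $r$ of the $c_i$. Hence

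$$\Pr(\text{at least } r \text{ of the } W_i \text{ lie in } U)\le q\,t^{r/2}\,t^{r-1}\,t^{-2r}=2r\,t^{-r/2-1}\le\tfrac14.$$

It follows that $\sum_{v\notin U}\mu_v\ge3r/4$, and so

$$\sum_v\eta(\mu_v/2)\ge\sum_{v\notin U}\frac{\mu_v}2\ln\frac1\theta\ge\frac3{16}r^2\ln t\ge8\alpha r\ln t.$$

Since $qb\ln2>4$, Lemma 5(ii) gives $L\ge\alpha(L_*+1)+3=\Gamma$, a contradiction.

The larger of the two values of $t$ is $\Omega(h+2^{h/(176\alpha)})$, which proves the claim. ∎

### C.4 Proof of Theorem 2(b)

Take $q=2$ and $b=\lfloor h/2\rfloor-4$. Given a graph $G$, let each $V_{i,c}$ be a copy of its vertex set. Join $u\in V_{1,c}$ to $u'\in V_{2,c'}$ if either $c=c'$ and $u=u'$, or $c\ne c'$ and $uu'$ is an edge of $G$. A complete selection exists exactly when $G$ has a $B$-clique.

In Lemma 5(ii), the $\mu_v$ are multiples of $1/(4B^2)$ and sum to $1/B$ on each class. Every class therefore contributes at least $\eta(1/(2B))$ to $\sum_v\eta(\mu_v/2)$. By strict subadditivity, there is a $\zeta\in(0,1]$, depending only on $B$, such that a class with two or more positive $\mu_v$ contributes at least $3\zeta$ more. Apply the lemma with this $\zeta$ and $\Gamma=L_*+2$.

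If every class has just one vertex with positive $\mu_v$, these vertices form a complete selection, since every pair $(c_1,c_2)$ occurs. So $\mathrm{OPT}\ge L_*+2\zeta$ when $G$ has no $B$-clique, while $\mathrm{OPT}\le L_*+\zeta$ when it has one. The dataset has size $O(\nu^8)$, and evaluating $L(\hat\sigma)$ to within $\zeta/3$ decides between the two cases. ∎
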